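\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Distance-Layer Bounds for Pinned Undirected Networks:\\ Worst-Case Connectivity and Extremal Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by convergence guarantees for pinning control, we bound the smallest eigenvalue of the pinned Laplacian of an undirected network with nonnegative weights. The bounds use the sizes and degrees of the distance layers around the pinned nodes, and they refine those of Manaffam, Talebi, Jain, and Behal. Our lower bound is always positive. Given upper bounds on layer sizes and outward degrees and lower bounds on inward degrees, it is within an absolute constant factor of the worst case, provided that the degree bounds satisfy a ratio condition. Without that condition, it is attained within a constant factor once the outward degree bounds are raised by one. For unweighted networks with a common gain, we also find a slowest network exactly when the layer sizes and either kind of degree bound are prescribed.
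\end{abstract}

\section{Introduction}

When a microgrid is islanded, its generators have to restore the nominal voltage by exchanging measurements with their neighbors. Under pinning control only a few of them receive the reference. The error then decays at a rate set by the smallest eigenvalue $\mu$ of the pinned Laplacian. A designer often knows only coarse features of the communication network, such as how many units lie at each distance from the pinned ones and how many links each unit has. The question is what rate these features guarantee.

In \cite[Theorems 2 and 3]{MTJB}, Manaffam, Talebi, Jain, and Behal split the network into distance layers and enclose $\mu$ in an interval $[\mu_l,\mu_u]$. Weighted networks are treated in \cite{MB}. The bound $\mu_l$ uses the extreme degrees between layers and often vanishes, while $\mu_u$ treats all unpinned nodes as one block. In \cite{PS,Liu}, the grounded Laplacian (infinite gain) is studied through cuts, degrees, and spectral information. In \cite{MWW}, its smallest eigenvalue is determined within a factor of four by the effective resistances of all node sets, which requires the whole graph.

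Closer to our question are two groups of results in discrete spectral geometry. In \cite{Urakawa,KLW}, a graph is compared with a tree or a weakly spherically symmetric model through its inward and outward degrees. Such a comparison ignores the layer sizes and can lose a factor exponential in the depth. In \cite{LS,LLYZ}, the eigenvalue is bounded through depth and volume. For an unweighted graph with $n$ ungrounded nodes, depth $k$, and maximum degree $\Delta$, the bounds of \cite{LLYZ} are $1/(kn)$ and $(\Delta-1)/(k\Delta^k)$. These gain nothing from redundant links toward the pinned nodes. Extremal graphs are known in special classes, such as trees with a given degree sequence \cite{BL}.

Here we use sizes, inward degrees, and outward degrees together, for undirected networks with nonnegative weights. The contributions are as follows.
\textit{(a)} We give a positive lower bound from an explicit matrix of order $k+1$. It is never worse than $\mu_l$, the degree comparison bound, or the two bounds of \cite{LLYZ}. On one family of networks it exceeds all of them by an unbounded factor.
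\textit{(b)} With sizes read as upper bounds, we show that this bound is within a factor $108$ of the worst case under the ratio condition \eqref{eq:ratio}. For all admissible data it is attained within a factor $72$ if the outward degree bounds are raised by one.
\textit{(c)} We prove a rearrangement theorem. For unweighted networks with a common gain, it gives the exact minimum of $\mu$ for prescribed layer sizes and either outward or inward degree bounds.

Our upper bound is the classical Rayleigh--Ritz bound of a partition \cite{Haemers}. We show that it refines $\mu_u$. For weighted networks with prescribed inward degrees and integer loads (defined below), the two sides give the exact range of $\mu$.

Section II fixes the model and the layer data. Section III proves the bounds and their optimality, and Section IV explains how to evaluate them. Section V compares them with earlier bounds on two microgrid topologies, and Section VI concludes.

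\section{Preliminaries, Network Model, and Motivation}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mb 1_A$ for the indicator vector of a set $A$, and $[t]=\{1,\dots,t\}$. Let $\mb x,\mb y\ge0$ have equal length, with $\mb y$ nonincreasing. We write $\mb x\prec\mb y$ if, for every $t$, the $t$ largest entries of $\mb x$ sum to at most $y_1+\dots+y_t$. We need two known lemmas.

\begin{lemma}[Weak majorization \cite{MOA}]\label{lem:maj}
If $\mb x\prec\mb y$ and $\mb x'\prec\mb y'$, then $\mb x+\mb x'\prec\mb y+\mb y'$ and $\mb x^T\mb x'\le\mb y^T\mb y'$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, sorting $\mb x$ and $\mb x'$ does not decrease $\mb x^T\mb x'$. Summation by parts then replaces $\mb x$ by $\mb y$, and next $\mb x'$ by $\mb y'$.
\end{proof}

\begin{lemma}[Hardy--Muckenhoupt \cite{Muck}]\label{lem:hardy}
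Let $u_i,v_j>0$, and let $\mathcal S$ be a finite set of pairs $(j,i)$ whose rows $\{i:(j,i)\in\mathcal S\}$ are nested. Suppose that $(\sum_{\mathcal I}u_i)(\sum_{\mathcal J}v_j)\le A$ whenever $\mathcal J\times\mathcal I\subseteq\mathcal S$. Then the matrix with entries $\sqrt{u_iv_j}$ on $\mathcal S$ and zero elsewhere has norm at most $2\sqrt A$.
\end{lemma}
\begin{proof}
Discard empty rows and reorder so that row $j$ is $[r_j]$, with $r_j$ nondecreasing. Put $U_i=\sum_{l\le i}u_l$ and $W_j=\sum_{l\ge j}v_l$, so that $U_{r_j}W_j\le A$. Since $\sum_{i\le r}u_i/\sqrt{U_i}\le2\sqrt{U_r}$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i\le r_j}\sqrt{u_i}\,x_i\Big)^2\le2\sqrt{U_{r_j}}\sum_{i\le r_j}\sqrt{U_i}\,x_i^2 .
\]
If $j_0$ is the first row containing $i$, then
\[
\sum_{j\ge j_0}v_j\sqrt{U_{r_j}}\le\sum_{j\ge j_0}\frac{\sqrt A\,v_j}{\sqrt{W_j}}\le2\sqrt{AW_{j_0}}\le\frac{2A}{\sqrt{U_i}} .
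\]
Multiplying the first display by $v_j$ and summing over $j$ gives the bound $4A\|\mb x\|^2$.
\end{proof}

\subsection{Network Model}

The network has $N$ nodes, link weights $w_{xy}$, and Laplacian $\mb L$. Each node $x$ of a nonempty pinning set $V_0$ has a gain $g_x>0$, and $g_x=0$ elsewhere. The network is \emph{unweighted} if all $w_{xy}\in\{0,1\}$.

\begin{assumption}\label{as}
The weights satisfy $w_{xy}=w_{yx}\ge0$, every node is joined to $V_0$ by a path, and some node is unpinned.
\end{assumption}

This assumption is in force throughout. Put $\mb M=\mb L+\operatorname{diag}(g_x)$ and $\mu=\lmin(\mb M)$, so that
\[
\mb f^T\mb M\mb f=\sum_{\{x,y\}}w_{xy}\big(f(x)-f(y)\big)^2+\sum_{x\in V_0}g_xf(x)^2 .
\]
The error dynamics $\dot{\mb e}=-\mb M\mb e$ decay at rate $\mu$. For the role of $\mu$ with nonlinear node dynamics, see \cite[Theorem 1]{MTJB}.

Let $V_i$ be the set of nodes at hop distance $i$ from $V_0$, and let $m_i=|V_i|$. The \emph{depth} $k\ge1$ is the largest distance that occurs. The \emph{parents} of $x\in V_i$ are its neighbors in $V_{i-1}$. Its \emph{inward} and \emph{outward degrees} are
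\[
p(x)=\sum_{y\in V_{i-1}}w_{xy},\qquad q(x)=\sum_{y\in V_{i+1}}w_{xy},
\]
with the convention $p(x)=g_x$ on $V_0$. For $i\ge1$, let $\mb P_i$ be the row-stochastic $V_i\times V_{i-1}$ matrix with entries $w_{xy}/p(x)$. The \emph{load} of $y\in V_{i-1}$ is its column sum in $\mb P_i$. If every unpinned node has one parent, the load is the number of children.

\subsection{Problem Formulation}

\emph{Layer data} consist of positive integers $n_0,\dots,n_k$ and positive reals $a_0,\dots,a_k$ and $b_0,\dots,b_{k-1}$. Put
\[
\beta_i=\frac{b_i}{a_{i+1}},\quad \kappa_i=\max\{1,a_{i+1}\}\quad(i<k),\qquad\kappa_k=1 .
\]
The data are \emph{admissible} if $\kappa_i\le n_i$ and $n_{i+1}\le\beta_in_i$ for all $i<k$. Let $\mathcal C(n,a,b)$ be the class of networks of depth $k$, with weights at most $1$, such that
\[
m_i\le n_i,\qquad p\ge a_i\text{ on }V_i,\qquad q\le b_i\text{ on }V_i\ (i<k).
\]

\begin{remark}
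The bound on the weights is a normalization, since $\mb M$ can be rescaled. A normalized network belongs to the class of its \emph{own data} $n_i=m_i$, $a_i=\min_{V_i}p$, $b_i=\max_{V_i}q$. These data are admissible, because $p\le m_i$ on $V_{i+1}$ and $\sum_{V_{i+1}}p=\sum_{V_i}q$.
\end{remark}

We consider two problems:
\begin{enumerate}
\item to bound $\mu$ from the layer data;
\item to find how small $\mu$ can be for given data, and on which networks.
\end{enumerate}

\section{Main Results}

Single and multiple pinning are treated together. We first derive the bounds, then show that the lower bound has the right order, and finally identify slowest networks.

\subsection{Lower and Upper Bounds}

For $0\le i\le j\le k$, define $\sigma_{ij}$ by
\begin{equation}\label{eq:sigma}
\sigma_{jj}=n_j,\qquad \sigma_{ij}=\max\{\kappa_i,\ \sigma_{i+1,j}/\beta_i\}.
\end{equation}
Up to rounding, this is the fewest nodes of layer $i$ through which $n_j$ nodes of layer $j$ can be fed. Let $\mb T$ be the lower triangular matrix of order $k+1$ with
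\begin{equation}\label{eq:T}
T_{ji}=\sqrt{\frac{n_j}{a_i\sigma_{ij}}}\quad(i\le j),\qquad\text{and put}\quad \mu^-=\|\mb T\|^{-2}.
\end{equation}

Let $\mu^+$ be the minimum of $\mb f^T\mb M\mb f/\|\mb f\|^2$ over the vectors that are constant on each of $V_1,\dots,V_k$. Put $E_i=\sum_{V_i}p$ and $E_{k+1}=0$. Let $\mb Q$ be the symmetric tridiagonal matrix with
\[
Q_{ii}=\frac{E_i+E_{i+1}}{m_i},\qquad Q_{i,i+1}=-\frac{E_{i+1}}{\sqrt{m_im_{i+1}}} .
\]

\begin{theorem}\label{thm:bounds}
For admissible data, every network in $\mathcal C(n,a,b)$ satisfies
\[
0<\mu^-\le\mu\le\mu^+\le\lmin(\mb Q).
\]
\end{theorem}

The lower bound averages over random shortest paths to $V_0$, in the spirit of the path method of \cite{DS}.

\begin{proof}
\textbf{Part A (upper bound):} Restricting the Rayleigh quotient to a subspace cannot lower its minimum. A vector equal to $z_i$ on $V_i$, $0\le i\le k$, has Rayleigh quotient
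\begin{equation}\label{eq:radial}
\frac{\sum_iE_i(z_i-z_{i-1})^2}{\sum_im_iz_i^2},\qquad z_{-1}=0,
\end{equation}
and the minimum of \eqref{eq:radial} is $\lmin(\mb Q)$.

\textbf{Part B (lower bound):} Let $\mb f_i$ be the restriction of a vector $\mb f$ to $V_i$. Put $\boldsymbol\phi_0=\mb f_0$ and $\boldsymbol\phi_i=\mb f_i-\mb P_i\mb f_{i-1}$. For $x\in V_i$ with $i\ge1$, Jensen's inequality gives
\[
\sum_{y\in V_{i-1}}w_{xy}\big(f(x)-f(y)\big)^2\ge p(x)\phi(x)^2 .
\]
Dropping the links inside the layers, we obtain
\begin{equation}\label{eq:jensen}
\mb f^T\mb M\mb f\ge\sum_xp(x)\phi(x)^2 .
\end{equation}
Equality holds if no link lies inside a layer and $\mb f$ is constant on the parents of each node. Neither \eqref{eq:jensen} nor Part A uses the normalization of the weights.

Let $\boldsymbol\Pi_{ji}=\mb P_j\cdots\mb P_{i+1}$ and $\boldsymbol\Pi_{jj}=\mb I$. Then $\mb f_j=\sum_{i\le j}\boldsymbol\Pi_{ji}\boldsymbol\phi_i$. Fix $j$ and let $\mb h_i=\boldsymbol\Pi_{ji}^T\mb 1$ be the vector of column sums. Its entries add up to $m_j\le n_j$, and $\mb h_i=\mb P_{i+1}^T\mb h_{i+1}$. The column sums of $\mb P_{i+1}$ are at most $\beta_i$, and its entries are at most $1/\kappa_i$. Hence
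\[
\|\mb h_i\|_\infty\le\min\{\beta_i\|\mb h_{i+1}\|_\infty,\ n_j/\kappa_i\}.
\]
Since $\|\mb h_j\|_\infty=1$, downward induction gives $\|\mb h_i\|_\infty\le n_j/\sigma_{ij}$.

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus $\|\boldsymbol\Pi_{ji}\|^2\le n_j/\sigma_{ij}$, and
\[
\|\mb f_j\|\le\sum_{i\le j}T_{ji}\sqrt{a_i}\,\|\boldsymbol\phi_i\| .
\]
By \eqref{eq:jensen}, $\|\mb f\|^2\le\|\mb T\|^2\sum_ia_i\|\boldsymbol\phi_i\|^2\le\|\mb T\|^2\,\mb f^T\mb M\mb f$.
\end{proof}

To compare with earlier work, define symmetric tridiagonal matrices $\mb S$ and $\mb J$ from the network's own data, with $b_k=0$:
\begin{align*}
S_{ii}&=a_i+\min_{V_i}q,& S_{i,i+1}&=-\big(b_i\max_{V_{i+1}}p\big)^{1/2},\\
J_{ii}&=a_i+b_i,& J_{i,i+1}&=-(b_ia_{i+1})^{1/2}.
\end{align*}
The functions $\alpha_i(\lambda)$ of \cite[Theorems 2 and 3]{MTJB} are the pivots of $\mb S-\lambda\mb I$, eliminated from the last row.\footnote{The degree in the terminal function $\alpha_k$ is read as the least inward degree of the last layer.} The bound certified by their positivity is therefore $\mu_l=\max\{0,\lmin(\mb S)\}$. The number $\lmin(\mb J)$ is the pinned form of the degree comparison bound of \cite{Urakawa,KLW}.

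\begin{corollary}\label{cor:compare}
For a normalized network with its own data, $\mu_l\le\lmin(\mb J)\le\mu^-$. If the network is unweighted with a common gain $g$, then also $\mu^+\le\mu_u$. If $p$ and $q$ are constant on each layer, then $\mu^-=\mu=\mu^+$.
\end{corollary}
\begin{proof}
We have $\mb S\le\mb J$ entrywise, and $\lmin(\mb J)$ has a nonnegative eigenvector. Hence $\lmin(\mb S)\le\lmin(\mb J)$.

Put $B_0=1$ and $B_i=\beta_0\cdots\beta_{i-1}$. By \eqref{eq:sigma}, $\sigma_{ij}\ge n_jB_i/B_j$. So $\mb T$ is entrywise at most the lower triangular matrix with entries $\sqrt{B_j/(a_iB_i)}$. The inverse $\mb C$ of that matrix is bidiagonal, with $C_{ii}=\sqrt{a_i}$ and $C_{i+1,i}=-\sqrt{b_i}$. Since $\mb C^T\mb C=\mb J$, we get $0<\lmin(\mb J)\le\mu^-$.

The bound $\mu_u$ of \cite{MTJB} is the smaller eigenvalue of
\[
\begin{bmatrix}g+b_0+m_0&-\rho\\-\rho&E_1/(N-m_0)\end{bmatrix},\qquad\rho^2=\frac{\sum_{V_0}q^2}{N-m_0},
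\]
where the summand $m_0$ in the corner is omitted for single pinning. Compress $\mb M$ to the unit vectors proportional to $q\mb 1_{V_0}$ and $\mb 1-\mb 1_{V_0}$. The result differs from this matrix only in the upper left entry. That entry is no larger, because the Laplacian of the graph induced on $V_0$ has norm at most $m_0$ and vanishes if $m_0=1$. Thus $\mu^+\le\mu_u$.

Finally, if $p$ and $q$ are constant on layers, then $\mb Q=\mb J$.
\end{proof}

\begin{corollary}\label{cor:radius}
An unweighted network with common gain $g$ and maximum degree $\Delta$ satisfies
\[
\frac1\mu\le\frac Ng+\sum_{h=0}^{k-1}\min\Big\{N-m_0,\ \sum_{r=0}^h(\Delta-1)^r\Big\}.
\]
\end{corollary}
\begin{proof}
Use the network's own data. We have $\sigma_{ij}\ge1$, so $T_{j0}^2\le m_j/g$. For $i\ge1$ we have $a_i\ge1$ and $\beta_i\le\Delta-1$, so $T_{ji}^2\le\min\{m_j,(\Delta-1)^{j-i}\}$. Now sum by columns in $\|\mb T\|^2\le\sum T_{ji}^2$.
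\end{proof}

As $g\to\infty$, even this crude estimate of $\|\mb T\|$ implies both bounds of \cite{LLYZ} quoted in Section I.

\subsection{Closed Form and Worst-Case Optimality}

A \emph{profile} is a real vector $(s_0,\dots,s_k)$ with $\kappa_i\le s_i\le n_i$ and $s_{i+1}\le\beta_is_i$. For admissible data, $n$ is a profile. Define
\begin{equation}\label{eq:eta}
\eta=\max_{s}\ \max_{0\le l\le k}\Big(\sum_{i\le l}\frac1{a_is_i}\Big)\Big(\sum_{j\ge l}s_j\Big),
\end{equation}
where $s$ ranges over the profiles. The first factor is the resistance between the reference and layer $l$ in a chain of layers of widths $s_i$. The second is the number of nodes fed through that resistance.

\begin{theorem}\label{thm:opt}
Let the data be admissible, and let $\kappa=\min_{i<k}\kappa_i$.
\begin{enumerate}
\item[(i)] $\mu^-\ge1/(36\eta)$.
\item[(ii)] Some connected network in $\mathcal C(n,a,b+1)$ has $\mu\le2/\eta\le72\mu^-$.
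\item[(iii)] If
\begin{equation}\label{eq:ratio}
\beta_i=1\quad\text{or}\quad\beta_i\ge1+1/\kappa\qquad\text{for each }i<k,
\end{equation}
then some connected network in $\mathcal C(n,a,b)$ has $\mu\le3/\eta\le108\mu^-$.
\end{enumerate}
If $a_1,\dots,a_k$ and all $b_i$ are integers, the networks in (ii) and (iii) can be chosen unweighted.
\end{theorem}

Condition \eqref{eq:ratio} holds for all integer data with $a_1=\dots=a_k\le\min_ib_i$. In particular it holds for integer data whose inward bounds are all one. The block splitting in the proof is borrowed from the theory of Hardy operators with two variable limits \cite{HS}.

\begin{proof}
\textbf{Part A (closed form):} With $B_i=\beta_0\cdots\beta_{i-1}$ as before, put
\[
\theta_i=\frac{n_i}{B_i},\quad\gamma_i=\max_{l\ge i}\frac{\kappa_l}{B_l},\quad u_i=\frac1{a_iB_i},\quad v_i=B_i .
\]
By admissibility, $\theta$ and $\gamma$ are nonincreasing and $\gamma_i\le\theta_i$. By \eqref{eq:sigma}, $\sigma_{ij}/B_i$ is the largest of $\theta_j$ and the numbers $\kappa_l/B_l$ with $i\le l<j$. The numbers with $l\ge j$ are at most $\theta_j$. Hence $\sigma_{ij}=B_i\max\{\theta_j,\gamma_i\}$, and
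\begin{equation}\label{eq:kernel}
T_{ji}^2=u_iv_j\min\{1,\theta_j/\gamma_i\}\qquad(i\le j).
\end{equation}
For each $\tau>0$, the vector
\begin{equation}\label{eq:clip}
s_i(\tau)=B_i\operatorname{median}\{\gamma_i,\tau,\theta_i\}
\end{equation}
is a profile. Inserting it in \eqref{eq:eta} shows that, whenever $\gamma_l\le\tau\le\theta_l$,
\begin{equation}\label{eq:star}
\Big(\sum_{i\le l}\frac{u_i}{\max\{\tau,\gamma_i\}}\Big)\Big(\sum_{j\ge l}v_j\min\{\tau,\theta_j\}\Big)\le\eta .
\end{equation}

Split the pairs $(j,i)$ with $i\le j$ into $\mathcal S_1$, where $\theta_j<\gamma_i$, and $\mathcal S_2$, where $\theta_j\ge\gamma_i$.

The inequality $\theta_j<\gamma_i$ forces $i<j$, so the rows of $\mathcal S_1$ are initial segments. On $\mathcal S_1$ we have $T_{ji}^2=(u_i/\gamma_i)(v_j\theta_j)$. For a nonempty $\mathcal J\times\mathcal I\subseteq\mathcal S_1$, apply \eqref{eq:star} with $l=\max\mathcal I$ and $\tau=\gamma_l$. This gives $(\sum_{\mathcal I}u_i/\gamma_i)(\sum_{\mathcal J}v_j\theta_j)\le\eta$. By Lemma \ref{lem:hardy}, the part of $\mb T$ on $\mathcal S_1$ has norm at most $2\sqrt\eta$.

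On $\mathcal S_2$ we have $T_{ji}^2=u_iv_j$. For a nonempty $\mathcal J\times\mathcal I\subseteq\mathcal S_2$, take $l=\max\mathcal I$ and $\tau=\gamma_{\min\mathcal I}$. Then $\gamma_i\le\tau\le\theta_j\le\theta_l$ for $i\in\mathcal I$ and $j\in\mathcal J$, so \eqref{eq:star} gives
\begin{equation}\label{eq:rect}
\Big(\sum_{\mathcal I}u_i\Big)\Big(\sum_{\mathcal J}v_j\Big)\le\eta .
\end{equation}
The rows of $\mathcal S_2$ need not be nested, so we cut it into blocks. Let $r_0=0$. While $r_h\le k$, let $r_{h+1}$ be the least $j$ with $\theta_j<\gamma_{r_h}$, or $k+1$ if there is none. Then $r_{h+1}>r_h$, and the sets $\mathcal B_h=\{r_h,\dots,r_{h+1}-1\}$ partition $\{0,\dots,k\}$.

If $i\in\mathcal B_h$ and $j$ lies in $\mathcal B_{h+2}$ or a later block, then $\theta_j<\gamma_{r_{h+1}}\le\gamma_i$. So $\mathcal S_2$ lies in the union of the blocks $\mathcal B_h\times\mathcal B_h$ and $\mathcal B_{h+1}\times\mathcal B_h$. In a block of the first kind its rows are $\{i\in\mathcal B_h:i\le j\}$. In a block of the second kind they are $\{i\in\mathcal B_h:\gamma_i\le\theta_j\}$. Both families are nested, so each block has norm at most $2\sqrt\eta$ by \eqref{eq:rect} and Lemma \ref{lem:hardy}. Blocks of the same kind share no row or column. Therefore $\|\mb T\|\le3\cdot2\sqrt\eta$, which proves (i).

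\textbf{Part B (construction):} Let $t_i\ge\kappa_i$ be integers with $a_{i+1}t_{i+1}\le b_i't_i$ for some numbers $b'_i$. Take layers of sizes $t_i$. Give the nodes of layer $0$ the gain $a_0$ and join them by a path. Join every node of layer $i+1$ to every node of layer $i$ with weight $a_{i+1}/t_i\le1$.

If the $a_{i+1}$ and $b_i'$ are integers, use unit links instead. Number layer $i$ modulo $t_i$, and join the $r$th node of layer $i+1$ to the nodes $(r-1)a_{i+1}+1,\dots,ra_{i+1}$. These are distinct, and each node of layer $i$ is used at most $\lceil a_{i+1}t_{i+1}/t_i\rceil\le b_i'$ times.

In both cases the network is connected, with $p=a_i$ and $q\le b_i'$ on layer $i$. Taking $z_j=\sum_{i\le\min\{j,l\}}1/(a_it_i)$ in \eqref{eq:radial} gives
\[
\frac1\mu\ge\Big(\sum_{i\le l}\frac1{a_it_i}\Big)\Big(\sum_{j\ge l}t_j\Big).
\]
Let $s$ and $l$ attain \eqref{eq:eta}. If $s_i\le t_i\le Ks_i$ for all $i$, it follows that $\mu\le K/\eta$.

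\textbf{Part C (rounding):} For (ii), take $t_i=\lceil s_i\rceil$. Then $t_i\le n_i$ and $t_i\le2s_i$. Since $a_{i+1}\le s_i$,
\[
a_{i+1}t_{i+1}\le b_is_i+a_{i+1}\le(b_i+1)t_i .
\]

For (iii), take $t_k=\lceil s_k\rceil$ and $t_i=\lceil\max\{s_i,t_{i+1}/\beta_i\}\rceil$. Then $a_{i+1}t_{i+1}\le b_it_i$. Admissibility and downward induction give $t_i\le n_i$. Let $\epsilon_i=t_i-s_i\ge0$, so $\epsilon_k<1\le s_k$. If $\beta_i=1$, then $\epsilon_i\le\max\{1,\epsilon_{i+1}\}$. Otherwise
\[
\epsilon_i\le1+\frac{\epsilon_{i+1}}{\beta_i}\le1+\frac{\kappa}{\kappa+1}\,\epsilon_{i+1}.
\]
By induction, $\epsilon_i\le\kappa+1\le2s_i$ for $i<k$. Hence $t_i\le3s_i$ for all $i$.
\end{proof}

\begin{remark}
The improvement over $\lmin(\mb J)$ cannot come from degree extremes alone. Take an unweighted network with a common gain and its own data. Apply Part B with $b'=b$ and integers $t_i=RB_i$, where $R$ is large. The new network has $p=a_i$ and $q=b_i$ on layer $i$, so $\mb Q=\mb J$. Join one of its pinned nodes to a pinned node of the original network. The extremes of $p$ and $q$ in each layer are unchanged, and a test vector supported on the new part gives $\mu\le\lmin(\mb J)+O(1/R)$. So no lower bound that depends only on the gain and these extremes can exceed $\lmin(\mb J)$.
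\end{remark}

\subsection{Slowest Networks}

We now fix the layer sizes $m_0,\dots,m_k$ exactly and drop the normalization of the weights. Number the nodes of layer $i$ by $1,\dots,m_i$.

For each layer, let $0<a_{i,1}\le\dots\le a_{i,m_i}$. For $i<k$, let $c_{i,1}\ge\dots\ge c_{i,m_i}\ge0$ be integers with sum $m_{i+1}$. In the \emph{packed forest} $\mathcal F$, the first $c_{i,1}$ nodes of layer $i+1$ are the children of node $1$ of layer $i$, the next $c_{i,2}$ are the children of node $2$, and so on. Node $t$ of layer $i\ge1$ is joined to its parent with weight $a_{i,t}$, and node $t$ of layer $0$ has gain $a_{0,t}$.

For integers $1\le a_i\le m_{i-1}$, the \emph{backbone network} joins every node of layer $i$, by unit links, to the first $a_i$ nodes of layer $i-1$. We call these nodes the \emph{core} of layer $i-1$.

\begin{theorem}\label{thm:exact}
Consider networks with layer sizes $m_0,\dots,m_k$. They need not be connected, as long as Assumption \ref{as} holds.
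\begin{enumerate}
\item[(i)] Require that the $t$th smallest inward degree in $V_i$ be at least $a_{i,t}$ and, for $i<k$, that the $t$ largest loads in $V_i$ sum to at most $c_{i,1}+\dots+c_{i,t}$, for all $i$ and $t$. Among these networks, $\mathcal F$ minimizes $\mu$.
\item[(ii)] Let $b_i$ be integers with $m_{i+1}\le b_im_i$. Among unweighted networks with common gain $g$ and $q\le b_i$ on $V_i$, $\mu$ is minimized by the unweighted packed forest with $c_i=(b_i,\dots,b_i,r,0,\dots,0)$, where $r$ is the remainder, if any, of $m_{i+1}$ modulo $b_i$.
\item[(iii)] Among unweighted networks with common gain $g$ and $p\ge a_i$ on $V_i$ for $i\ge1$, the backbone network minimizes $\mu$.
\end{enumerate}
\end{theorem}

Unweighted packed forests are the level greedy forests of \cite{SWW,AW}, where layerwise majorization is used for distances and walk counts in trees. We apply that technique to the differences $\boldsymbol\phi_i$, which lets it reach networks with cycles.

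\begin{proof}
\textbf{Part A (rearrangement):} Compare a network with a model network that has the same layer sizes, and mark the quantities of the model by a star. Suppose that the following hold in every layer.
\begin{enumerate}
\item $p^*$ is nondecreasing on layer $i$, and its $t$th value is at most the $t$th smallest value of $p$ on $V_i$.
\item $\mb P_i^*$ maps nonincreasing vectors to nonincreasing vectors.
\item For every $A\subseteq V_i$ with $|A|=t$, the vector $(\mb P_i^*)^T\mb 1_{[t]}$ is nonincreasing and $\mb P_i^T\mb 1_A\prec(\mb P_i^*)^T\mb 1_{[t]}$.
\end{enumerate}
Let $\nu$ be the minimum of $\sum_xp^*(x)\phi^*(x)^2/\|\mb f^*\|^2$ over nonzero vectors $\mb f^*$ on the model. We claim that $\mu\ge\nu$.

Given $\mb f\ne0$, let $\boldsymbol\phi_i^*$ be $|\boldsymbol\phi_i|$ sorted in nonincreasing order. Put $\mb f_0^*=\boldsymbol\phi_0^*$ and $\mb f_i^*=\mb P_i^*\mb f_{i-1}^*+\boldsymbol\phi_i^*$. By 2), each $\mb f_i^*$ is nonincreasing. Clearly $|\mb f_0|\prec\mb f_0^*$. If $|\mb f_{i-1}|\prec\mb f_{i-1}^*$, then 3) and Lemma \ref{lem:maj} give
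\[
\mb 1_A^T\mb P_i|\mb f_{i-1}|\le\mb 1_{[t]}^T\mb P_i^*\mb f_{i-1}^*\qquad(|A|=t).
\]
That is, $\mb P_i|\mb f_{i-1}|\prec\mb P_i^*\mb f_{i-1}^*$. Since $|\mb f_i|\le\mb P_i|\mb f_{i-1}|+|\boldsymbol\phi_i|$, we get $|\mb f_i|\prec\mb f_i^*$. By induction and Lemma \ref{lem:maj}, $\|\mb f\|\le\|\mb f^*\|$. Now \eqref{eq:jensen}, 1), and the rearrangement inequality give
\[
\mb f^T\mb M\mb f\ge\sum p\,\phi^2\ge\sum p^*(\phi^*)^2\ge\nu\|\mb f^*\|^2\ge\nu\|\mb f\|^2 .
\]

\textbf{Part B (packed forest):} Take $\mathcal F$ as the model. It belongs to the class in (i), and 1) holds by hypothesis. The matrix $\mb P_i^*$ repeats entries in their original order, so 2) holds.

The vector $(\mb P_i^*)^T\mb 1_{[t]}$ is the list $c_{i-1}$ cut off when its sum reaches $t$. It is nonincreasing, and its first $s$ entries sum to $\min\{t,c_{i-1,1}+\dots+c_{i-1,s}\}$. The entries of $\mb P_i^T\mb 1_A$ sum to $t$ and are bounded by the loads. This gives 3).

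On $\mathcal F$, \eqref{eq:jensen} is an equality for every vector. So $\nu=\mu(\mathcal F)$, which proves (i). In an unweighted network, $p\ge1$ outside $V_0$, and so each load is at most the outward degree. The loads in $V_i$ sum to $m_{i+1}$. Hence (ii) follows from (i).

\textbf{Part C (backbone):} Take the backbone network as the model. Condition 1) is clear, and 2) holds because $\mb P_i^*\mb x$ is constant. The vector $(\mb P_i^*)^T\mb 1_{[t]}$ equals $(t/a_i)\mb 1_{[a_i]}$. The entries of $\mb P_i^T\mb 1_A$ sum to $t$ and are at most $t/a_i$. So 3) holds, and $\mu\ge\nu$ on the whole class.

It remains to show that the backbone network attains $\nu$. Let $\mb P^*$ be the nilpotent $N\times N$ matrix with blocks $\mb P_i^*$. Then $1/\nu$ is the largest eigenvalue of the symmetric, entrywise nonnegative matrix
\[
(\mb I-\mb P^*)^{-1}\operatorname{diag}(1/p^*)(\mb I-\mb P^*)^{-T},
\]
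and the corresponding eigenvectors attain $\nu$. This matrix commutes with all permutations of nodes within the cores. Averaging a nonnegative Perron vector over these permutations gives a nonzero minimizer that is constant on each core. For that vector \eqref{eq:jensen} is an equality. So the backbone network has $\mu\le\nu$.
\end{proof}

\begin{corollary}\label{cor:range}
Consider the weighted networks whose sorted inward degrees are exactly $a_{i,t}$ and whose sorted loads are exactly the integers $c_{i,t}$. The closure of their set of values of $\mu$ is $[\mu(\mathcal F),\lmin(\mb Q)]$.
\end{corollary}
\begin{proof}
All these networks have the same $\mb Q$. Their values lie in the interval by Theorem \ref{thm:exact} and \eqref{eq:radial}. Add to $\mathcal F$ a link of weight $\omega\ge0$ between every two nodes of the same layer. This changes no layer, inward degree, or load, and $\mu$ is continuous in $\omega$. Since $\mu\le\lmin(\mb Q)$, unit minimizers can accumulate, as $\omega\to\infty$, only at vectors that are constant on layers. Hence $\mu\to\lmin(\mb Q)$.
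\end{proof}

\section{Algorithms for Evaluating the Bounds}

\subsection{Algorithm to certify a pinning set}

\begin{enumerate}
\item Normalize the weights. Find the layers and the numbers $m_i,a_i,b_i,E_i$ by breadth-first search from $V_0$.
\item Form $\mb T$ from \eqref{eq:sigma} and \eqref{eq:T}, and form $\mb Q$.
\item Return the interval $[\,\|\mb T\|^{-2},\lmin(\mb Q)\,]$.
\end{enumerate}
Step 1 takes time linear in the size of the network, and the other steps involve only matrices of order $k+1$. The sharper value $\mu^+$ is an eigenvalue of a matrix of order $m_0+k$.

The number $\eta$ needs no eigenvalue computation. Every profile has $s_i/B_i$ nonincreasing and in $[\gamma_i,\theta_i]$. So for fixed $l$ and $s_l=B_l\tau$, the profile \eqref{eq:clip} maximizes both factors in \eqref{eq:eta}. Between consecutive values among the $\gamma_i$ and $\theta_i$, the left side of \eqref{eq:star} has the form $(A_1+A_2/\tau)(A_3+A_4\tau)$ with nonnegative coefficients, which is convex in $\tau$. It therefore suffices to try these $2k+2$ values of $\tau$. With prefix sums this takes $O(k^2)$ arithmetic operations.

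\subsection{Algorithm to choose the gain for a desired connectivity $\mu^\star$}

\begin{enumerate}
\item Let $\mb T_1$ be $\mb T$ without its column $0$, and put $y_j=\sqrt{n_j/\sigma_{0j}}$. Neither depends on the gain.
\item If $\mu^\star\|\mb T_1\|^2<1$, return the common gain
\[
g=\mb y^T\big(\mb I/\mu^\star-\mb T_1\mb T_1^T\big)^{-1}\mb y .
\]
Otherwise report that no gain is certified.
\end{enumerate}
Since $\mb T\mb T^T=\mb T_1\mb T_1^T+\mb y\mb y^T/g$, a Schur complement shows that the returned gain is the least one with $\mu^-\ge\mu^\star$. It guarantees $\mu\ge\mu^\star$ for every network with the given sizes and degree bounds.

\section{Case Study: Distributed Control in a Microgrid}

Under the secondary voltage controller of \cite{MTJB}, the voltage errors obey $\dot{\mb e}=-\mb M\mb e$ after rescaling time. We consider two communication topologies for which the comparison can be made by hand.

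\subsection{Single Pinning}

Take a radial feeder, that is, a path with $k+1$ nodes pinned at one end with $g=1$. By Corollary \ref{cor:compare}, both of our bounds equal the true value, which is the classical path eigenvalue
\[
\Lambda_{k+1},\qquad\text{where}\quad\Lambda_r=4\sin^2\frac{\pi}{4r+2}.
\]
The $2\times2$ matrix that defines $\mu_u$ has trace $2+1/k$ and determinant $1/k$. So $\mu_u\ge1/(2k+1)$, which is too large by a factor of order $k$.

\subsection{Multiple Pinning}

Take the backbone network with $a$ pinned generators of gain $g=a$, followed by $k\ge2$ layers of $n>a$ generators, with cores of size $a$. Its own data are $a_i=a$ and $b_i=n$, so $\sigma_{ij}=a$ for $i<j$. Every entry of $\mb T$ is thus at most $\sqrt n/a$. The lower triangular all-ones matrix of order $r$ has norm $\Lambda_r^{-1/2}$, so $\mu^-\ge a^2\Lambda_{k+1}/n$.

For an upper estimate, put the value $z_i$ on the core of layer $i<k$, and give every other node the value of its parents. This vector has energy $a^2\sum_{i<k}(z_i-z_{i-1})^2$ and squared norm at least $n\sum_{i<k}z_i^2$. Hence
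\begin{equation}\label{eq:case}
\frac{a^2}{n}\Lambda_{k+1}\le\mu^-\le\mu\le\frac{a^2}{n}\Lambda_k ,
\end{equation}
and $\mu^-/\mu\to1$ as $k\to\infty$, uniformly in $a$ and $n$.

The earlier bounds behave as follows. The principal submatrix of $\mb S$ on layers $1$ and $2$ has determinant $a^2-an<0$, so $\mu_l=0$. The corner entry of $\mb C^{-1}$ in the proof of Corollary \ref{cor:compare} shows that $\lmin(\mb J)\le a(a/n)^k$. The depth--volume expression $1/(k(N-m_0))$ equals $1/(nk^2)$, which is smaller than $\mu^-$ by a factor of order $a^2$. The expression $(\Delta-1)/(k\Delta^k)$ is exponentially small in $k$. Table \ref{tab} gives one instance.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Quantity & Value\\ \hline\hline
$\mu_l$ of \cite{MTJB} & $0$\\
Degree comparison, $\lmin(\mb J)$ & $<4.8\times10^{-6}$\\
Depth--volume bound (infinite gain) & $5\times10^{-4}$\\
$\mu^-$ of Theorem \ref{thm:bounds} & $>0.0232$\\
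True value $\mu$, by \eqref{eq:case} & $<0.0280$\\ \hline
\end{tabular}
\caption{Backbone network with $a=g=5$, $n=20$, and $k=10$.}
\label{tab}
\end{table}

\section{Conclusions}

For undirected networks, we combined layer sizes with inward and outward degrees to obtain a positive lower bound on the pinned eigenvalue. It matches the worst case within an absolute constant under \eqref{eq:ratio}, and for all admissible data if the outward bounds may be raised by one. For unweighted networks with a common gain, packed forests and backbone networks are exact minimizers when the sizes and one kind of degree bound are given.

These optimality statements concern the worst network with the given data. On an individual network, bounds that use other information, such as those of \cite{PS,MWW}, can be better. The constants in Theorem \ref{thm:opt} are not optimized, and we have not determined the exact minimum over unweighted networks when all three kinds of data are prescribed at once.

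\end{document}
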